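# Exact Moment Conditions for the Almost Sure Pointwise Consistency of Kernel Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kernel (Nadaraya–Watson) regression predicts by a locally weighted mean of the training responses. For an ordinary mean, Kolmogorov's strong law identifies $\mathbb E|Y|<\infty$ as the exact condition for almost sure convergence. For the kernel estimate under an arbitrary covariate distribution, the known moment conditions are only sufficient. We determine the exact ones. For bandwidths $h_n\asymp n^{-1/a}$ and the window, Epanechnikov or Gaussian kernel, the exact class is $L\log\log L$. For kernels with polynomial tails it is $L\log\log L$, $L\log\log\log L$ or $L^1$, according as the tail exponent is greater than, equal to or less than $a$. For monotone bandwidths and compactly supported kernels, a single series test decides every moment class of logarithmic type. For monotone bandwidths and $p>1$, a finite $p$-th moment suffices if and only if $nh_n^d\gtrsim(\log n)^{1/(p-1)}$. Finally, we show that uniformity over a polynomial range of bandwidths requires exactly $L\log L$.

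## 1 Introduction

The kernel estimate of Nadaraya (1964) and Watson (1964) is one of the basic procedures of nonparametric learning. Given i.i.d. copies $(X_i,Y_i)$ of a pair $(X,Y)\in\mathbb R^d\times\mathbb R$, it estimates $m(x)=\mathbb E[Y\mid X=x]$ by

$$m_{n,h}(x)=\frac{\sum_{i\le n}Y_iK_h(x-X_i)}{\sum_{i\le n}K_h(x-X_i)},\qquad K_h(u)=K(u/h),\qquad 0/0:=0 .$$

Much of its theory needs no assumption on the law $\mu$ of $X$, which may be continuous, discrete, supported on a manifold or fractal.

Suppose that a test point is fixed and data keep arriving. One would like the prediction at that point to converge to the truth with probability one. For bounded responses this holds at $\mu$-almost every point, whatever $\mu$ is. For heavy-tailed responses, a single observation can dominate a window. Kozek, Leslie and Schuster (1998) studied the minimal assumptions for this *strong law of large numbers for conditional expectations*. To our knowledge, the following questions are unanswered in the literature.

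- What is the weakest moment condition under which the law holds for all $\mu$ at the usual power-law bandwidths?
- How does this condition depend on the kernel and on the bandwidth sequence?
- How much more is needed if the bandwidth is chosen from the data?

We prove four results.

1. **Power-law bandwidths.** The exact condition has two iterated logarithms for light-tailed kernels, three at a critical tail exponent, and none for heavier polynomial tails (Theorem 1).
2. **A series test for general bandwidths.** For compactly supported kernels, we characterise the pairs of a monotone bandwidth sequence and a logarithmic moment class for which the law holds (Theorem 2).
3. **Power moments.** We find the exact bandwidth condition for each $p>1$. For square-integrable responses it is $\liminf nh_n^d/\log n>0$ (Theorem 3).
4. **Data-dependent bandwidths.** Under $L\log\log L$, a power-law bandwidth may be changed arbitrarily within polylogarithmic factors. A polynomial range requires exactly $L\log L$ (Theorem 4).

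Each theorem is followed by an outline of its proof. Complete proofs are in Appendices A–C.

## 2 Prior Work

Devroye (1981) and Greblicki, Krzyżak and Pawlak (1984) proved distribution-free almost sure pointwise consistency for bounded responses. Zhao and Fang (1985), Stute (1986) and Kozek, Leslie and Schuster (1998) treated unbounded responses, either under moment conditions stronger than integrability or under restrictions on $\mu$. The last paper is the closest to ours. We know of no earlier publication that reaches $L\log\log L$ for all $\mu$, or that proves a matching necessary condition.

Integrability alone is known to suffice for some other estimates. These include modified kernel and partitioning estimates (Algoet and Györfi, 1999), recursive estimates (Walk, 2001) and nearest-neighbour estimates (Walk, 2008). Györfi et al. (2002, Chapter 25) call this property strong universal pointwise consistency. For the unmodified kernel estimate, the case $\psi\equiv1$ of our theorems decides when it holds.

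Almost sure convergence of the *integrated* error is a different question; see Hansmann, Kohler and Walk (2019). Einmahl and Mason (2005) proved consistency uniformly in the bandwidth, assuming a covariate density and bounded conditional moments.

Several of our tools are standard. We use the truncation and geometric blocking of Etemadi (1981), the covering bound of Devroye and Wagner (1980), and the differentiation lemma of Greblicki, Krzyżak and Pawlak (1984). The logarithm in Theorem 4 has the same origin as the one in the two-parameter strong law of Smythe (1973). The new ingredients are a count of the scales at which one large response can matter, and designs that attain this count.

## 3 Preliminaries

**Notation.** We write $|\cdot|$ for the Euclidean norm and $B(x,r)$ for a closed ball. Put

$$M_h(x)=\int K_h(x-z)\,\mu(dz),$$

so that $nM_h(x)$ is the effective sample size at $x$. The iterated logarithms are $\ell_1(y)=\log(e+y)$ and $\ell_{i+1}=\ell_1\circ\ell_i$. We write $f\lesssim g$ for $f\le Cg$, and $f\asymp g$ if also $g\lesssim f$. Constants may depend on $d$, the kernel, the bandwidth sequence and the moment class.

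The following assumption holds throughout.

**(AK)** $K(u)=H(|u|)$, where $H:[0,\infty)\to[0,1]$ is nonincreasing, $H(1)>0$ and $\int_1^\infty u^{d-1}H(u)\log u\,du<\infty$.

The condition $H(1)>0$ only fixes the unit of the bandwidth.

**Definition (Gauge).** A *gauge* is a nondecreasing function $\psi:[0,\infty)\to[1,\infty)$ with $\psi(y^2)\lesssim\psi(y)$.

The function $1$ and products of positive powers of the $\ell_i$ are gauges. Every gauge is bounded by a multiple of a power of $\ell_1$, and satisfies $\psi(\lambda y)\lesssim\psi(\lambda)\psi(y)$.

**Definition (Universal Strong Law).** The *universal strong law* holds on $L\psi(L)$ if, for every distribution of $(X,Y)$ with $\mathbb E|Y|\psi(|Y|)<\infty$,

$$m_{n,h_n}(x)\to m(x)\quad\text{almost surely, for $\mu$-almost every }x .$$

It holds on $L^p$ if the same is true whenever $\mathbb E|Y|^p<\infty$.

## 4 Power-Law Bandwidths

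Rate-optimal bandwidths have the form $h_n\asymp n^{-1/a}$ with $a>d$. For Lipschitz regression functions, for instance, $a=d+2$.

**Theorem 1 (Exact Moment Condition).** *Let $h_n\asymp n^{-1/a}$ with $a>d$. Suppose that one of the following holds.*

1. *Light tails: $\int_1^\infty u^{a-1}H(u)\,du<\infty$. Put $\psi^*=\ell_2$.*
2. *Critical tails: $H(u)\asymp(1+u)^{-a}$. Put $\psi^*=\ell_3$.*
3. *Heavy tails: $H(u)\asymp(1+u)^{-a'}$ with $d<a'<a$. Put $\psi^*=1$.*

*For any gauge $\psi$, the universal strong law holds on $L\psi(L)$ if and only if*

$$\liminf_{y\to\infty}\psi(y)/\psi^*(y)>0 .$$

*When this fails, there is a distribution in $L\psi(L)$, with $X$ supported on a line segment, such that $\limsup_n m_{n,h_n}(x)=\infty$ almost surely for all $x$ in a set of $\mu$-measure at least $1/2$.*

**Proof Roadmap.** *Full proof:* Appendices B.2 and C.2.

*Strategy.* A response of size $y$ at $z$ matters most at scales where nearby test points have effective sample size about $y$. Each such scale contributes $O(y)$ to a Borel–Cantelli series. Once a small set of test points is discarded, there are $O(\ell_2(y))$ such scales, for every $z$. A Cantor-type design attains the resulting bounds.

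- Proposition B.1 reduces the strong law to a deterministic inequality for $\mu$.
- Lemma B.2 reduces that inequality to counting scales.
- Lemma C.1 turns isolated large responses into divergence. ∎

The first case contains all compactly supported kernels and the Gaussian kernel. The rational quadratic kernels $(1+|u|^2)^{-\alpha}$ realise all three cases as $\alpha>d/2$ varies.

## 5 General Bandwidths

We now replace the power law by the following assumption.

**(AB)** For large $n$, $h_n$ decreases to zero and $nh_n^d$ is nondecreasing. Moreover, $nh_n^d/\log\log n\to\infty$.

Define

$$T_j=\min\{n:h_n\le2^{-j}\},\qquad v_j=T_j\,h_{T_j}^d .$$

Under (AB) we have $h_{n+1}\ge h_n/2$ for large $n$. Hence, for large $j$, $h_{T_j}\in(2^{-j-1},2^{-j}]$, and $v_j\asymp T_j2^{-jd}$ increases to infinity.

**Theorem 2 (Series Test).** *Assume (AB) and let $H$ have compact support. Let $\psi$ be a gauge and put $P_j=\lceil\psi(v_j)\rceil$. The universal strong law holds on $L\psi(L)$ if and only if, for some integer $q\ge1$,*

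$$\sum_j\frac1{P_j}\,\frac{v_j}{v_{j+qP_j}}<\infty. \tag{1}$$

**Proof Roadmap.** *Full proof:* Appendices B.3 and C.3.

*Strategy.* For the effective sample size to stall between scales $j$ and $j'$, the local density of $\mu$ must fall by the factor $v_j/v_{j'}$. By Lemma A.1, this happens on a set of measure $O(v_j/v_{j'})$. Condition (1) therefore limits the number of stalled scales. If (1) fails for every $q$, we build a design in which these falls occur often enough to cause divergence. ∎

**Example.** For compactly supported kernels, Theorem 2 gives the following exact gauges $\psi^*$, in the sense of Theorem 1.

| Bandwidth | Exact gauge |
|---|---|
| $nh_n^d=\exp((\log n)^\beta)$, $0<\beta<1$ | $\ell_1^{1/\beta-1}\,\ell_2$ |
| $h_n=n^{-1/a}$, $a>d$ | $\ell_2$ |
| $h_n=n^{-1/(\log\log n)^\beta}$, $0<\beta\le1$ | $\ell_2^{1-\beta}$ |

To see this, note that $\log(v_{j+1}/v_j)\asymp\lambda_j$, where $\lambda_j$ is $j^{\beta-1}$, $1$ and $(\log j)^\beta$ respectively. If $P_j\gtrsim(\log j)/\lambda_j$, the terms of (1) are $O(j^{-2})$ for large $q$. If $P_J=o((\log J)/\lambda_J)$ along a subsequence, the terms with $J/2\le j\le J$ add up to at least $J^{1-o(1)}\lambda_J\to\infty$. Expressing $(\log j)/\lambda_j$ in terms of $v_j$ gives the table.

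When $nh_n^d$ is only polylogarithmic, power moments are needed.

**Theorem 3 (Power Moments).** *Assume (AB) and let $p>1$. The universal strong law holds on $L^p$ if and only if*

$$\liminf_{n\to\infty}\frac{nh_n^d}{(\log n)^{1/(p-1)}}>0 .$$

**Proof Roadmap.** *Full proof:* Appendices B.4 and C.4.

*Strategy.* Under this condition, only $O(k^{p-1})$ scales can have effective sample size $k$. We combine this count with Rosenthal's inequality. The uniform design already gives necessity. ∎

## 6 Robustness to the Choice of Bandwidth

For intervals $\mathcal H_n$, consider the stronger conclusion

$$\sup_{h\in\mathcal H_n}|m_{n,h}(x)-m(x)|\to0\quad\text{almost surely, for $\mu$-almost every }x. \tag{2}$$

It covers every rule that selects $h\in\mathcal H_n$ from the data and the test point.

**Theorem 4 (Uniformity in the Bandwidth).**

1. *Let $a>d$, $\kappa>0$ and $\mathcal H_n=[n^{-1/a}(\log n)^{-\kappa},\,n^{-1/a}(\log n)^{\kappa}]$. Then (2) holds whenever $\mathbb E|Y|\ell_2(|Y|)<\infty$.*
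2. *Let $d<a_1<a_2$ and $\mathcal H_n=[n^{-1/a_1},n^{-1/a_2}]$. For a gauge $\psi$, (2) holds for all distributions in $L\psi(L)$ if and only if $\liminf_{y\to\infty}\psi(y)/\ell_1(y)>0$.*

**Proof Roadmap.** *Full proof:* Appendices B.2 and C.4.

*Strategy.* The kernel is monotone in $h$, so Proposition B.1 is uniform in the bandwidth. Widening the range only increases the number of scales to be counted. ∎

## 7 Summary and Conclusions

For the usual kernels and bandwidths, the strong law for conditional expectations costs exactly one factor of $\log\log|Y|$ more than the strong law for means. This cost is attained by singular designs on which the effective sample size stalls. It falls when the kernel has heavier tails or the bandwidth shrinks more slowly, and it rises as $nh_n^d$ approaches polylogarithmic size.

Our results concern radial nonincreasing kernels. For tails outside the three cases of Theorem 1, Theorem 4 shows that $L\log\log L$ suffices at power-law bandwidths, but we have not determined the exact class. Theorem 2 is proved only for compactly supported kernels.

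## Appendix A. Covering, Differentiation and Bounded Responses

We work with intervals $\mathcal H_n=[h_n^-,h_n^+]\subset(0,1]$ such that

$$h_n^+\to0,\qquad n(h_n^-)^d/\log\log n\to\infty.$$

All four theorems fit this setting after finitely many $n$ are discarded. In Theorems 1–3 we take $\mathcal H_n=\{h_n\}$.

We use two results of Besicovitch (Mattila, 1995, Chapter 2).

- If each point of a bounded set is the centre of a given closed ball, then countably many of these balls cover the set with overlap bounded in terms of $d$.
- If $\varphi\in L^1(\mu)$, then its $\mu$-averages over $B(x,r)$ tend to $\varphi(x)$ as $r\to0$, for $\mu$-almost every $x$.

**Lemma A.1.** *The following hold for every $\mu$, with constants depending only on $d$.*

(a) *For $0<r'\le r$ and every $z$,*
$$\int_{B(z,r)}\frac{\mu(dx)}{\mu(B(x,r'))}\lesssim(r/r')^d .$$

(b) *For $r,\theta>0$,*
$$\mu\Big\{x:\ \frac{\mu(B(x,r'))}{r'^d}\le\theta\,\frac{\mu(B(x,r))}{r^d}\text{ for some }r'\in(0,r]\Big\}\lesssim\theta .$$

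(c) *The sets $G_D^0=\{x:\mu(B(x,r))\ge r^d/D\text{ for all }r\le1\}$ increase to a set of full measure as $D\to\infty$.*

**Proof.** (a) Cover $B(z,r)$ by $O((r/r')^d)$ cubes of diameter at most $r'$. Each cube contributes at most $1$.

(b) Tile $\mathbb R^d$ by cubes $Q$ of side $r$. Each $x\in Q$ in the stated set is the centre of a ball inside $3Q$, of some radius $r'$ and of measure at most $\theta(r'/r)^d\mu(3Q)$. A subcover with bounded overlap satisfies $\sum r'^d\lesssim r^d$, so its measure is $O(\theta\mu(3Q))$. Now sum over $Q$.

(c) Use (b) with $r=1$, and note that $\mu(B(x,1))>0$ almost everywhere. ∎

We shall often use the bound $M_h(x)\ge H(1)\mu(B(x,h))$.

**Lemma A.2.** *If $\varphi\in L^1(\mu)$, then $M_h(x)^{-1}\int\varphi(z)K_h(x-z)\,\mu(dz)\to\varphi(x)$ as $h\to0$, for $\mu$-almost every $x$.*

**Proof.** The function $K_h(x-\cdot)$ is a mixture of indicators of balls centred at $x$. On balls of radius at most a small $\delta$, the averages of $\varphi$ are close to $\varphi(x)$. Larger balls have total mixture weight at most $H(\delta/h)$, which is $o(h^d)$ by (AK). This is negligible, because $\liminf_{h\to0} M_h(x)/h^d>0$ by Lemma A.1(c). ∎

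For a function $Z$ of $Y$, put

$$S_{n,h}[Z](x)=\frac{\sum_{i\le n}Z_iK_h(x-X_i)}{nM_h(x)} ,$$

so that $m_{n,h}=S_{n,h}[Y]/S_{n,h}[1]$.

**Lemma A.3.** *Let $Z\ge0$ be bounded and let $\varphi(x)=\mathbb E[Z\mid X=x]$. For $\mu$-almost every $x$, almost surely,*
$$\sup_{h\in\mathcal H_n}|S_{n,h}[Z](x)-\varphi(x)|\to0 .$$

**Proof.** Fix $x$ as in Lemmas A.1(c) and A.2, and fix $\eta\in(0,1)$. Group the pairs $(n,h)$, $h\in\mathcal H_n$, by the integer parts of $\log_{1+\eta}n$ and $\log_{1+\eta}M_h(x)$.

In a group, let $n^\pm$ be the extreme values of $n$. Let $K^\pm$ be the pointwise supremum and infimum of the functions $K_h(x-\cdot)$. These are monotone limits, because $K_h$ is nondecreasing in $h$. Hence $\int K^+d\mu\le(1+\eta)\int K^-d\mu$, and $\int\varphi K^\pm d\mu/\int K^\pm d\mu\to\varphi(x)$ as $n^-\to\infty$.

Put $k^\pm=n^\pm\int K^\pm d\mu$. By Bernstein's inequality, the sum $\sum_{i\le n^\pm}Z_iK^\pm(X_i)$ differs from its mean by more than $\eta k^\pm$ with probability at most $2e^{-ck^\pm}$. There are $O(r)$ groups with $\lfloor\log_{1+\eta}n\rfloor=r$, and $k^\pm/\log r\to\infty$ uniformly over them. The probabilities are therefore summable.

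The two sums bracket every numerator in the group. Almost surely, all limit points of $S_{n,h}[Z](x)$ thus lie between $(1+\eta)^{-2}(\varphi(x)-\eta)$ and $(1+\eta)^2(\varphi(x)+\eta)$. Let $\eta\to0$ along a sequence. ∎

## Appendix B. Proofs of Sufficiency

### B.1 Reduction to Counting Scales

Below, $N$, $M$ and $k$ are integer powers of two, and $j,s\ge0$ are integers. Put $H_0=1$ and $H_s=H(2^{s-1})$ for $s\ge1$. By (AK),

$$\sum_s(1+s)2^{sd}H_s<\infty. \tag{B.1}$$

Let $\mathcal A(x)$ be the set of triples $(N,M,j)$ for which there are $n$ and $h\in\mathcal H_n$ with

$$N/2<n\le N,\qquad M/2<M_h(x)\le M,\qquad 2^{-j-1}<h\le2^{-j}.$$

The set of $x$ admitting a given triple is the projection of a Borel set, so it is $\mu$-measurable. For a Borel set $G$, define

$$\Gamma_G(z,s,k)=\int_G\ \sum_{(N,M,j)\in\mathcal A(x),\ NM=k}N\,\mathbf 1\{|x-z|\le2^{s-j}\}\ \mu(dx).$$

Constants may now depend on $G$, but not on $z$, $y$, $s$ or $k$.

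**Proposition B.1.** *Suppose that $\mu$-almost every point belongs to one of countably many sets $G$, each satisfying*

$$\sum_s\sum_k\Gamma_G(z,s,k)\min\{1,(yH_s/k)^2\}\lesssim y\psi(y)\qquad\text{for all }z\text{ and }y\ge0. \tag{B.2}$$

*Then $\mathbb E|Y|\psi(|Y|)<\infty$ implies (2).*

**Proof.** Fix an integer $U$. Put $Z=|Y|\mathbf 1\{|Y|>U\}$ and $\varphi_U(x)=\mathbb E[Z\mid X=x]$.

For a triple in $\mathcal A(x)$, let $K^+$ be the supremum of $K_h(x-\cdot)$ over the corresponding pairs $(n,h)$. Put $k=NM$ and $\xi_i=Z_iK^+(X_i)/k$. For all these pairs,

$$S_{n,h}[Z](x)\le4\sum_{i\le N}\xi_i .$$

Since $\int K^+d\mu\le M$, Lemma A.2 gives $N\mathbb E\xi_1\le\varphi_U(x)+o(1)$ as $N\to\infty$.

Let $0<\varepsilon\le1$. Truncation at $1$ and Chebyshev's inequality give

$$\mathbb P\Big\{\sum_{i\le N}\xi_i>N\mathbb E\xi_1+\varepsilon\Big\}\le\varepsilon^{-2}N\,\mathbb E\min\{1,\xi_1^2\}. \tag{B.3}$$

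If $s$ is the least index with $|x-X_1|\le2^{s-j}$, then $K^+(X_1)\le H_s$. Hence

$$\min\{1,\xi_1^2\}\le\sum_s\mathbf 1\{|x-X_1|\le2^{s-j}\}\min\{1,(|Y_1|H_s/k)^2\}.$$

Insert this in (B.3), sum over $\mathcal A(x)$, and integrate the bound over $x\in G$. By Tonelli's theorem and (B.2), the result is at most $C\varepsilon^{-2}\mathbb E|Y|\psi(|Y|)$.

For almost every $x\in G$, the probabilities in (B.3) are therefore summable. The Borel–Cantelli lemma yields, almost surely,

$$\limsup_n\sup_{h\in\mathcal H_n}S_{n,h}[Z](x)\le4(\varphi_U(x)+\varepsilon).$$

Apply Lemma A.3 to $1$ and to $Y^\pm\mathbf 1\{|Y|\le U\}$. Since $\varphi_U\downarrow0$ almost everywhere, letting $\varepsilon\to0$ and $U\to\infty$ proves (2). ∎

Given $(G,z,s,k)$, call $j$ *active* if some $x\in G\cap B(z,2^{s-j})$ has a triple $(N,M,j)\in\mathcal A(x)$ with $NM=k$. An active $j$ has a witness $(x_j,n_j,h_{(j)})$ satisfying

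$$h_{(j)}\in\mathcal H_{n_j}\cap(2^{-j-1},2^{-j}],\qquad k/4<n_jM_{h_{(j)}}(x_j)\le k .$$

Let $J=J_G(z,s,k)$ be the number of active indices.

**Lemma B.2.** *Let $G\subset G_D^0$.*

(a) *We have $\Gamma_G(z,s,k)\lesssim2^{sd}kJ$.*

(b) *If $J\lesssim(1+s)\psi(k)$ for a gauge $\psi$, then the $s$-th term of (B.2) is $O((1+s)2^{sd}H_s\,y\psi(y))$. In particular, (B.2) holds.*

(c) *Every active $j$ satisfies $n_j2^{-jd}\lesssim k$. If $i<j$ are both active, then*

$$\frac{n_j}{n_i}\lesssim\frac{M_{2^{s+2-i}}(x_j)}{M_{h_{(j)}}(x_j)}. \tag{B.4}$$

**Proof.** (a) Fix $x$ and an active $j$. Each relevant triple has $N=k/M$ and $M\ge H(1)\mu(B(x,2^{-j-1}))$. Summing a geometric series over $M$ gives $\sum N\lesssim k/\mu(B(x,2^{-j-1}))$. Integrate over $B(z,2^{s-j})$ using Lemma A.1(a).

(b) For any gauge,
$$\sum_kk\psi(k)\min\{1,(y/k)^2\}\lesssim y\psi(y).$$
Indeed, the terms with $k\le y$ are bounded by a geometric series. For $k=\lambda y>y$, the term is $O(y\psi(y)\psi(\lambda)/\lambda)$, and these bounds are summable. Apply this inequality with $yH_s$ in place of $y$, then use (a) and (B.1).

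(c) The first claim follows from $x_j\in G_D^0$. For the second, put $r=2^{s+1-i}$, so that $|x_i-x_j|\le r$ and $h_{(i)}\le r$.

If $|x_j-w|\le2r$, then $K_{2r}(x_j-w)\ge H(1)$. Otherwise $|x_i-w|\ge|x_j-w|/2$, and so $K_{h_{(i)}}(x_i-w)\le K_{2r}(x_j-w)$. Thus $M_{h_{(i)}}(x_i)\le M_{2r}(x_j)/H(1)$. Combine this with
$$n_jM_{h_{(j)}}(x_j)\le k<4n_iM_{h_{(i)}}(x_i).\qquad∎$$

By (c) and the standing assumption on $h_n^-$, the number $J$ is always finite.

### B.2 Sufficiency in Theorems 1 and 4

**Polynomial ranges.** In Theorem 4(2), take $G=G_D^0$. An active $j$ has $n_j\ge2^{a_1j}$, so $2^{(a_1-d)j}\lesssim k$. Hence $J\lesssim\ell_1(k)$. Lemma B.2(b) and Proposition B.1 give the claim.

**Polylogarithmic ranges and light tails.** Let $j\ge0$ and let $i\le j$ be any integer. We have
$$K_{2^{-i}}(x-w)\le\sum_sH_s\mathbf 1\{|x-w|\le2^{s-i}\}.$$
Tonelli's theorem, Lemma A.1(a) and (B.1) therefore give

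$$\int\frac{M_{2^{-i}}(x)}{\mu(B(x,2^{-j-1}))}\,\mu(dx)\lesssim2^{(j-i)d}.$$

Divide by $(1+j)^2(1+j-i)^22^{(j-i)d}$ and sum over $i$ and $j$. The sum is finite. Almost every $x$ thus belongs, for some integer $D$, to the set $G$ of points in $G_D^0$ at which

$$M_{2^{-i}}(x)\le D(1+j)^2(1+j-i)^22^{(j-i)d}\mu(B(x,2^{-j-1}))\qquad\text{for all such }i,j .$$

In Theorem 4(1), a witness satisfies $|\log(n_j2^{-aj})|\lesssim\ell_1(j)$. For active $i<j$, inequality (B.4) now gives

$$2^{a(j-i)}\lesssim(1+j)^C(3+j-i+s)^2\,2^{(j-i+s)d}.$$

Since $a>d$, it follows that $j-i\lesssim s+\ell_1(j)$. Also, $n_j2^{-jd}\lesssim k$ gives $j\lesssim\ell_1(k)$. Hence

$$J\lesssim s+\ell_2(k). \tag{B.5}$$

This proves Theorem 4(1), and with it sufficiency for light tails.

**Heavy tails.** Take $G=G_D^0$. Here $n_j\asymp2^{aj}$, and $M_r(x)\lesssim(r/h)^{a'}M_h(x)$ whenever $r\ge h$. Thus (B.4) gives $2^{a(j-i)}\lesssim2^{a'(j-i+s)}$. It follows that $J\lesssim1+s$, and we may take $\psi=1$.

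**Critical tails.** Use the sets $G$ for which (B.5) holds. We need a second bound on $\Gamma_G$. For $h=h_n$,

$$nM_h(x)\asymp\int(h+|x-w|)^{-a}\mu(dw).$$

Each $j$ occurs with only boundedly many values of $N$, all of order $2^{aj}$. If $j_*$ is the largest active index, then

$$\Gamma_G(z,s,k)\lesssim\sum_{j\le j_*}2^{aj}\mu(B(z,2^{s-j}))\lesssim2^{as}\int\max\{2^{s-j_*},|z-w|\}^{-a}\mu(dw)\lesssim2^{as}k .$$

The last step uses $h_{(j_*)}+|x_{j_*}-w|\le3\max\{2^{s-j_*},|z-w|\}$.

Since $H_s\asymp2^{-as}$, the $s$-th term of (B.2) is $O(y)$. Together with (B.5) and Lemma B.2(b), this bounds the whole sum by a constant times

$$y\sum_s\min\{1,(1+s)2^{-(a-d)s}\ell_2(y)\}\lesssim y\,\ell_3(y).$$

Proposition B.1 completes the proof. ∎

### B.3 Sufficiency in Theorem 2

Since $H$ has compact support, only boundedly many $s$ contribute to (B.2). Witnesses satisfy $T_j\le n_j<T_{j+1}$. By (B.4), there is a constant $R\ge1$ such that, for active $i<j$, the point $x=x_j$ satisfies

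$$T_j\,\mu(B(x,2^{-j-1}))\le R\,T_{i+1}\,\mu(B(x,R2^{-i})). \tag{B.6}$$

Let $F_i$ be the set of all $x$ satisfying (B.6) for some $j\ge i+1+qP_{i+1}$. Since $v_j\asymp T_j2^{-jd}$ is nondecreasing, Lemma A.1(b) gives

$$\mu(F_i)\lesssim v_{i+1}/v_{i+1+qP_{i+1}} .$$

By (1), the function $V=\sum_i\mathbf 1_{F_i}/P_{i+1}$ is integrable. Hence the sets $G=G_D^0\cap\{V\le D\}$ cover almost every point.

Let $j$ be the largest active index. Lemma B.2(c) gives $v_j\lesssim k$, so $P_j\lesssim\psi(k)$. Each active $i<j$ satisfies $i+1+qP_{i+1}>j$ or $x_j\in F_i$. Since $P_{i+1}\le P_j$, there are at most $qP_j$ indices of the first kind and at most $DP_j$ of the second.

Thus $J\lesssim\psi(k)$. Apply Lemma B.2(b) and Proposition B.1. ∎

### B.4 Sufficiency in Theorem 3

Take $G=G_D^0$ and $x\in G$. A triple with $NM=k$ satisfies $k\gtrsim(\log N)^{1/(p-1)}$ and $j\lesssim\log N$. Hence $k$ is bounded below, $J\lesssim k^{p-1}$, and $\mathcal A(x)$ contains $O(k^{2(p-1)})$ triples with a given $k$.

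Put $p'=\min\{p,2\}$. Choose $r>\max\{p,2\}$ with $r(p'-1)/2>2(p-1)$. Rosenthal's (1970) inequality states that independent centred variables satisfy
$$\mathbb E\Big|\sum\zeta_i\Big|^r\le C_r\Big\{\sum\mathbb E|\zeta_i|^r+\Big(\sum\mathbb E\zeta_i^2\Big)^{r/2}\Big\}.$$
Using it in place of Chebyshev's inequality bounds the probability in (B.3) by

$$C_{r,\varepsilon}\Big\{N\mathbb E\min\{1,\xi_1^r\}+\big(N\mathbb E\min\{1,\xi_1^2\}\big)^{r/2}\Big\}.$$

Sum the first term over $\mathcal A(x)$ and integrate over $G$ as before. By Lemma B.2(a), the result is at most a constant times

$$\mathbb E\sum_s2^{sd}\sum_kk^p\min\{1,(|Y|H_s/k)^r\}\lesssim\mathbb E|Y|^p\sum_s2^{sd}H_s^p<\infty .$$

For the second term, apply Lemma A.2 to $\mathbb E[|Y|^{p'}\mid X=\cdot\,]$. For almost every $x$ it gives

$$N\mathbb E\min\{1,\xi_1^2\}\le N\mathbb E\xi_1^{p'}\le C(x)\,k^{1-p'}.$$

By the choice of $r$, the second term is also summable over $\mathcal A(x)$. The rest of the proof of Proposition B.1 is unchanged. ∎

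## Appendix C. Proofs of Necessity

### C.1 Divergence Caused by Isolated Responses

Let $\mu_0$ be an atomless probability measure, and put $M^0_h(x)=\int K_h(x-z)\,\mu_0(dz)$. Take countably many *spikes* $(z_\iota,y_\iota)$ with $y_\iota\ge0$, and probabilities $\omega_\iota$ with $\sum\omega_\iota\le1/2$. Let $(X,Y)=(z_\iota,y_\iota)$ with probability $\omega_\iota$. With the remaining probability, let $X\sim\mu_0$ and $Y=0$.

**Lemma C.1.** *Suppose that for $\mu_0$-almost every $x$ there are positive integers $n_i$ with $n_{i+1}\ge2n_i$, and numbers $A_i\to\infty$, such that $\sum_i\min\{1,n_i\Omega_i\}=\infty$. Here $\Omega_i$ is the total probability of the spikes satisfying*

$$y_\iota K_{h_{n_i}}(x-z_\iota)\ge A_i\,n_iM^0_{h_{n_i}}(x).$$

*Then, for $\mu_0$-almost every $x$, we have $m(x)=0$ and $\limsup_nm_{n,h_n}(x)=\infty$ almost surely.*

**Proof.** The spike locations form a $\mu_0$-null set, so $m=0$ holds $\mu_0$-almost everywhere. Apply Lemma A.2 to the indicator of this set. For $\mu_0$-almost every $x$, it gives $M_h(x)\le2M_h^0(x)$ for small $h$. By Lemma A.3, the denominator of $m_{n,h_n}(x)$ is eventually at most $4nM^0_{h_n}(x)$.

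Consider the event that an observation with index in $(n_i/2,n_i]$ is one of the spikes counted in $\Omega_i$. These events are independent, with probabilities at least $1-e^{-n_i\Omega_i/2}$. Infinitely many therefore occur. For all sufficiently large such $i$, we have $m_{n_i,h_{n_i}}(x)\ge A_i/4$. ∎

We also use the standard fact that independent variables $W_l\in[0,1]$ with $\sum\mathbb EW_l=\infty$ satisfy $\sum W_l=\infty$ almost surely.

### C.2 Necessity in Theorem 1

There is nothing to prove for heavy tails. In the other two cases $H(u)\lesssim u^{-a}$, and hence

$$nK_{h_n}(u)\lesssim|u|^{-a}. \tag{C.1}$$

Assume that $\liminf\psi/\psi^*=0$. We construct the example on the first coordinate axis.

**Step 1: one level.** Fix $L\ge2$. For $1\le t\le L$, put $\nu_t=1$ in the light case and $\nu_t=L+1-t$ in the critical case. Define

$$\theta_t=2^{-t}\nu_t^{-1/a},\qquad\sigma_t=2^{-at}\nu_t^{-2},\qquad\sigma=\sum_t\sigma_t,\qquad\Lambda(L)=\sum_t\sigma_t\theta_t^{-a}=\sum_t\frac1{\nu_t}.$$

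Thus $\Lambda(L)=L$ in the light case and $\Lambda(L)\asymp\log L$ in the critical case.

In both cases $\nu_{t+i}\ge\nu_t/(1+i)$. Consequently,

$$\sum_{t'\ge t}2^{at}\sigma_{t'}\lesssim\nu_t^{-2},\qquad 2^{-a}L^{-2}\le\sigma\le1,\qquad\sigma\nu_t\lesssim1. \tag{C.2}$$

Constants here and below do not depend on $L$.

**Step 2: the design.** The lengths $L_1,L_2,\dots$ will be chosen in Step 4. We use the notation of Step 1 separately at each level $l$. Fix a small $b_1>0$ and put $b_{l+1}=2^{-5L_l}b_l$. Let $\mu_0$ be the law of

$$x=\sum_lb_l2^{-t_l},$$

where the digits $t_l$ are independent and $\mathbb P\{t_l=t\}=\sigma_t/\sigma$.

For a word $w=(t_1,\dots,t_{l-1})$, let $\pi_w$ be its probability and put $z_w=\sum_{l'<l}b_{l'}2^{-t_{l'}}$. Points beginning with $w$ lie in $[z_w,z_w+b_l]$. Two points whose digits first differ at level $l$, with values $t$ and $t'$, are at distance at least

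$$b_l2^{-\min\{t,t'\}}/4. \tag{C.3}$$

Consecutive $\sigma_t$ are comparable, so digit probabilities are bounded away from one. Hence $\mu_0$ is atomless.

Fix $x$, and write $\Phi_l=\pi_wb_l^{-a}$, where $w$ consists of its first $l-1$ digits. Every digit at level $l$ has probability at least $2^{-aL_l}L_l^{-2}$. Therefore

$$\Phi_{l+1}\ge2\cdot2^{aL_l}\Phi_l. \tag{C.4}$$

Put $n_l=\lfloor c_1(b_l\theta_{t_l})^{-a}\rfloor$. Choose $c_1$, and then $b_1$, so small that $n_1\ge1$ and

$$2b_l\theta_{t_l}\le h_{n_l}\lesssim b_l\theta_{t_l}.$$

Since $2^{-2L}\le\theta_t\le1$, we have $n_{l+1}\ge2n_l$.

**Step 3: the effective sample size.** Write $t=t_l$, $n=n_l$ and $h=h_n$. We claim that

$$nM_h^0(x)\lesssim\frac{\Phi_l}{\sigma\nu_t},\qquad K_h(x-z_w)\gtrsim\frac1{\nu_t}. \tag{C.5}$$

For the second bound, $|x-z_w|\le2b_l2^{-t}$ gives $K_h(x-z_w)\ge H(\nu_t^{1/a})\gtrsim1/\nu_t$.

For the first, consider the points that differ from $x$ before level $l$. By (C.1), (C.3) and (C.4), they contribute at most a constant times

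$$\sum_{l'<l}2^{aL_{l'}}\Phi_{l'}\le\Phi_l\lesssim\frac{\Phi_l}{\sigma\nu_t}.$$

The points beginning with $w$ contribute $O(\Phi_lE/\sigma)$, where $E$ is as follows. In the light case,

$$E=\sum_{t'<t}2^{a(t-t')}H(c2^{t-t'})+\sum_{t'\ge t}2^{-a(t'-t)}\lesssim1,$$

by the tail assumption. In the critical case we use $K\le1$ for $t'=t$, and (C.1) for $t'\ne t$. This gives

$$E=\sum_{t'<t}\nu_{t'}^{-2}+\sigma_t\theta_t^{-a}+\sum_{t'>t}2^{at}\sigma_{t'}\lesssim\frac1{\nu_t},$$

by (C.2). This proves (C.5).

**Step 4: the spikes.** Arrange the levels in stages $A=1,2,\dots$. Stage $A$ consists of $\Delta=\lceil L2^{aL}\rceil$ consecutive levels with a common length $L=L(A)$. For each level $l$ in this stage and each word $w$ of length $l-1$, place a spike at $z_w$ with

$$y_w=\frac{A\pi_wb_l^{-a}}{\sigma},\qquad\omega_w=\frac{\sigma b_l^a}{\Lambda(L)\Delta}.$$

The total spike probability is at most $\sum_lb_l^a\prod_{l'<l}L_{l'}\le2b_1^a$. This is at most $1/2$ for small $b_1$.

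Each level contributes $A/(\Lambda(L)\Delta)$ to $\mathbb EY$. Once the earlier stages are fixed, the responses in stage $A$ satisfy $\log y_w\le C_A+CL^22^{aL}$. For large $L$, they are therefore at most $\exp(e^{2aL})$. The stage then contributes at most

$$A\,\psi\big(\exp(e^{2aL})\big)/\Lambda(L)$$

to $\mathbb EY\psi(Y)$.

Choose a large $y$ with $\psi(y)/\psi^*(y)$ small, and set $L=\lfloor(\log\log y)/(2a)\rfloor$. Then $\Lambda(L)\asymp\psi^*(y)$, so we can make the contribution at most $A^{-2}$. Hence $\mathbb EY\psi(Y)<\infty$.

**Step 5: divergence.** By (C.5), the spike attached to the first $l-1$ digits of $x$ satisfies

$$y_wK_{h_{n_l}}(x-z_w)\gtrsim A\,n_lM^0_{h_{n_l}}(x).$$

Moreover,

$$n_l\omega_w\asymp W_l:=\frac{\sigma\,\theta_{t_l}^{-a}}{\Lambda(L)\Delta}\le1 .$$

Under $\mu_0$, the $W_l$ are independent and $\mathbb EW_l=1/\Delta$. Their means add up to one in each stage, so $\sum W_l=\infty$ almost surely. Lemma C.1 completes the proof, since $\mu\ge\mu_0/2$. ∎

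### C.3 Necessity in Theorem 2

Assume that (1) diverges for every $q$.

**Step 1: geometry.** Let $H$ vanish beyond $R$. Fix an even integer $t$ such that $2^{t/2}\ge4\sqrt d$ and $2^{-t}+R2^{-t/2}<1/2$.

A cube of *generation* $g$ is a dyadic subcube of $[0,1)^d$ with side $2^{-tg}$. It has $2^{td}$ children. In every cube $Q$, mark two children $Q^\circ$ and $Q'$ that have the centre of $Q$ as a vertex, always in the same positions. For large $g$, put

$$N_g=T_{tg+t/2},\qquad w_g=v_{tg+t/2}\asymp N_g2^{-tgd}.$$

By (AB), $N_{g+1}\ge2N_g$. If $Q$ has generation $g$ and $h=h_{N_g}$, the choice of $t$ gives

$$Q^\circ\subset B(x,h)\quad\text{and}\quad B(x,Rh)\subset Q\qquad\text{for all }x\in Q'. \tag{C.6}$$

**Step 2: selecting intervals.** Fix $q$, and put $I_j=[j,j+qP_j]$ and $\rho_j=v_j/v_{j+qP_j}$. Call $j$ *tame* if $v_{j+qP_j}\le v_j^2$.

Among the indices with $2^r\le v_j<2^{r+1}$, $r\ge1$, only the last $O(q\psi(2^r))$ can fail to be tame. Each of these contributes at most $2^{-r}/\psi(2^r)$ to (1). Hence the series still diverges when restricted to tame indices.

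If $j$ is tame, then $P_i\asymp P_j$ for all $i\in I_j$, with constants independent of $q$. Thus $I_j$ meets only $O(qP_j)$ tame intervals $I_{j'}$, and all of them have $P_{j'}\asymp P_j$.

From a finite family of tame intervals, repeatedly select one with the largest $\rho_j$ and delete all those meeting it. Each selection removes $O(q\rho_j)$ from the series. Therefore, arbitrarily far out, there is a finite family of disjoint tame intervals with $\sum\rho_j\ge1$.

Put $\beta=1+td$. For each stage $A=1,2,\dots$, select such a family with $q=\beta tA^3$. Choose it beyond all earlier families and in the range where $v_j\ge2^{A+1}$.

Cut each selected $I_j$ into $\beta$ equal parts. On one part, the ratio of the first to the last value of $v$ is at least $\rho_j^{1/\beta}$. This part contains $L=A^3P_j$ consecutive numbers of the form $tg+t/2$. We call the corresponding generations $g_0,\dots,g_1$ a *level*.

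Assign to each level a weight $\rho\in(0,\rho_j]$, so that the weights in each stage sum to one. Every level of stage $A$ then satisfies

$$L\gtrsim A^3\psi(w_{g_0}),\qquad\rho\le(w_{g_0}/w_{g_1})^\beta. \tag{C.7}$$

**Step 3: the design.** Within a level, put $\tau_g=2^{-\lfloor\log_2(w_g/w_{g_0})\rfloor}$, so that

$$w_{g_0}\le\tau_gw_g<2w_{g_0}.$$

Declare all cubes of generation $g_0$ *live*. For $g_0\le g<g_1$, distribute the mass of a live cube $Q$ as follows.

- If $\tau_{g+1}=\tau_g$, all children receive equal mass and are live.
- If $\tau_{g+1}<\tau_g$, only $Q^\circ$ is live. It receives the fraction $2^{-td}\tau_{g+1}/\tau_g$ of the mass, and the other children share the rest equally.

In all other cases, inside or outside a level, the children receive equal mass.

These rules define a probability measure $\mu_0$. Infinitely many generations divide all masses equally, so $\mu_0$ is atomless and cube boundaries are null. Under $\mu_0$, the choices of children in different levels are independent.

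Write $f(Q)=\mu_0(Q)/\mathrm{vol}(Q)$. A live cube of generation $g$, with ancestor $Q_0$ of generation $g_0$, has $f(Q)=\tau_gf(Q_0)$.

Let $\alpha_g$ be the total volume of the live cubes of generation $g$. Each decrease of $\tau$ is by a factor of at least two, and it multiplies this volume by $2^{-td}$. Hence $\alpha_g\ge\tau_g^{td}$. These cubes have total mass $\alpha_g\tau_g$.

A level multiplies the largest value of $f$ by at most two. It can increase this value only if $w$ doubles during the level. It follows that

$$f(Q_0)\le w_{g_0}. \tag{C.8}$$

**Step 4: the spikes.** For every live cube $Q$ of generation $g_1$, place a spike at the centre of $Q^\circ$, with response $y=Aw_{g_0}f(Q_0)$. Give the spikes of the level equal probabilities, with total $\omega=\rho/(Lw_{g_0})$. The total over all stages is at most $\sum_A2^{-A-1}=1/2$.

The spikes in $Q_0$ have total probability $\omega\,\mathrm{vol}(Q_0)$. The level therefore contributes $A\rho/L$ to $\mathbb EY$. By (C.8), $y\le w_{g_0}^3$. By (C.7), the level thus contributes $O(\rho/A^2)$ to $\mathbb EY\psi(Y)$. Hence $\mathbb EY\psi(Y)<\infty$.

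**Step 5: divergence.** Say that generation $g$ *exposes* $x$ if $x\in Q'$ for a live cube $Q$ of that generation. In this case, with $h=h_{N_g}$, (C.6) gives

$$N_gM_h^0(x)\le N_g\mu_0(Q)\lesssim w_g\tau_gf(Q_0)\le2w_{g_0}f(Q_0).$$

Every spike $(z,y)$ of this level in $Q^\circ$ therefore satisfies $yK_h(x-z)\gtrsim A\,N_gM_h^0(x)$.

The spikes of this level in $Q$ have total probability $\omega2^{-tgd}/\alpha_g$, and at least a fraction $2^{-td}$ of it lies in $Q^\circ$. The corresponding term $N_g\Omega$ in Lemma C.1 is thus at least a constant times

$$\lambda_g:=\frac{\omega w_g}{\alpha_g}\le\frac\rho L\Big(\frac{w_{g_1}}{w_{g_0}}\Big)^{\beta}\le\frac1L .$$

For each level, put $W=\sum_{g=g_0}^{g_1}\lambda_g\mathbf 1\{g\text{ exposes }x\}$. These variables lie in $[0,1]$ and are independent under $\mu_0$. The child $Q'$ always receives at least the fraction $2^{-td}$ of the mass of $Q$, so

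$$\mathbb EW\ge2^{-td}\sum_g\alpha_g\tau_g\lambda_g\ge2^{-td}\rho .$$

The weights $\rho$ sum to one in every stage. The sum of the variables $W$ is therefore infinite almost surely, and Lemma C.1 applies. ∎

### C.4 Necessity in Theorems 3 and 4

Let $\Psi(y)$ be $y^p$ or $y\psi(y)$. Let $\mathcal S$ be a set of pairs $(N,h)$, where $N$ is a power of two and $h\in\mathcal H_N$. Assume that distinct bandwidths with the same $N$ differ by a factor of at least two. Define

$$\Theta(y)=\sum_{(N,h)\in\mathcal S:\ Nh^d\le y}Nh^d .$$

**Lemma C.2.** *If $\sup_{y\ge1}\Theta(y)/\Psi(y)=\infty$, then (2) fails for some distribution with $\mathbb E\Psi(|Y|)<\infty$.*

**Proof.** Choose increasing $y_r\ge1$, $r\ge1$, with $\Theta(y_r)\ge4^r\Psi(y_r)$. Let $Y=ry_r$ with probability $1/\Theta(y_r)$, and let $Y=0$ otherwise. Since $\Psi(ry)\lesssim r^C\Psi(y)$, we have $\mathbb E\Psi(Y)<\infty$. On the other hand, $\mathbb E\Theta(Y/A)=\infty$ for every $A$.

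Let $X$ be uniform on $[0,1]^d$ and independent of $Y$, and fix an interior point $x$. For $N/2<i\le N$, let $E_i$ be the event that some $(N,h)\in\mathcal S$ satisfies

$$h/2<|X_i-x|\le h\qquad\text{and}\qquad Y_i\ge ANh^d .$$

These events are independent. Apart from finitely many terms, the sum of their probabilities is a constant times

$$\sum_{\mathcal S}Nh^d\,\mathbb P\{Y\ge ANh^d\}=\mathbb E\Theta(Y/A)=\infty .$$

Infinitely many of them therefore occur. By Lemma A.3, the denominators of $m_{N,h}(x)$ are eventually $O(Nh^d)$. Hence $\limsup_N\sup_{h\in\mathcal H_N}m_{N,h}(x)\gtrsim A$ almost surely, for every integer $A$. ∎

**Theorem 3.** Take the pairs $(2^r,h_{2^r})$ and put $k_r=2^rh_{2^r}^d$. If the law holds on $L^p$, Lemma C.2 gives $\Theta(y)\lesssim y^p$ for $y\ge1$. Only $O(y^{p-1})$ indices can then have $k_r\in(y/2,y]$. Summing over dyadic $y$ and using the monotonicity of $k_r$ gives $r\lesssim k_r^{p-1}$. Since $nh_n^d$ is nondecreasing, this is the stated condition. ∎

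**Theorem 4(2).** Take all pairs $(N,2^{-j})$ with $2^{-j}\in\mathcal H_N$. For large $r$, a pair with $N2^{-jd}=2^r$ exists for every integer $j$ with

$$\frac r{a_2-d}\le j\le\frac r{a_1-d}.$$

Hence $\Theta(y)\gtrsim y\log y$ for large $y$. Lemma C.2 therefore applies whenever $\liminf\psi/\ell_1=0$. ∎
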